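\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\poly}{\mathsf{poly}}

\title{A Kruskal Rank Threshold for Support Recovery\\ from a Mixture of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive recovery of the supports of $\ell$ unknown $k$-sparse vectors in $\R^n$, where each query returns the sign of its inner product with a randomly chosen vector. Gandikota, Mazumdar and Pal solved this problem with quasi-polynomially many queries in general, and with polynomially many when the support matrix has Kruskal rank $r=\Omega(\ell)$. We show how far this condition can be relaxed. Kruskal rank $\Omega(k)$ already gives $\poly(\ell,k,\log n)$ queries, for every $\ell$. In contrast, for any fixed $\epsilon>0$, Kruskal rank $k^{1-\epsilon}$ can require $k^{\Omega(\log \ell)}$ queries. For $r$ polylogarithmic in $\ell$ and $k\ge r\log^3\ell$, we determine the query complexity to be $(k/r)^{\Theta(\log\ell)}$, up to factors polylogarithmic in $n$. The lower bounds come from a construction of binary tensor decompositions that have high Kruskal rank and are not unique. For example, at order $t$ the Kruskal rank can be any fixed power of $t$ with only $2^{O(t)}$ components.
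\end{abstract}

\section{Introduction}

In a mixture of sparse linear classifiers, every measurement comes from one of several unknown sparse vectors, and the observer is not told which one. The support recovery problem asks for the nonzero coordinates of each vector. It extends support recovery in 1-bit compressed sensing, and it is the usual first step towards estimating the vectors \cite{GMP20}.

Gandikota, Mazumdar and Pal \cite{GMP21} approach the problem by counting the supports that display a given pattern on a small set of coordinates. These counts form a tensor whose decomposition reveals the supports. The order of the tensor appears in the exponent of the query complexity, so it matters which assumptions keep the order small. Their quantitative form of linear independence is the \emph{Kruskal rank} of the support matrix. In this work we prove lower bounds under that assumption, together with an upper bound that locates a threshold for polynomial query complexity.

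\subsection{Formal Problem Statement and Relevant Works}

Let $\mathcal V$ consist of $\ell$ unknown vectors in $\R^n$, each with at most $k\ge2$ nonzero entries.

\paragraph{Mixtures of Sparse Linear Classifiers (MLC).}
A query $x\in\R^n$ is answered by $\mathsf{sign}\langle x,v\rangle$ for a fresh uniform $v\in\mathcal V$, where $\mathsf{sign}(0)=1$. The answer is flipped independently with a known probability $\eta<1/2$. An algorithm is \emph{non-adaptive} if it chooses all its queries, possibly at random, before seeing any answer. It must output the multiset of supports.

The algorithms of \cite{GMP21} are non-adaptive. For fixed $\eta$ and up to logarithmic factors, they use $\ell^3(\ell k)^{w+1}$ queries. Here $w=\log\ell+1$ in general, and $w=\lceil(2\ell-1)/(r-1)\rceil$ for Kruskal rank $r$ (Corollary 1 and Theorem 4 there). Polyanskii \cite{Pol} gave further algorithms that need no assumption. Li and Mazumdar \cite{LM} recently obtained $\tilde O(k^3\ell^5)$ non-adaptive queries when every support has a private coordinate, a condition that forces $r=\ell$. We know of no earlier lower bound in terms of the Kruskal rank.

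\paragraph{Mixtures of Sparse Linear Regressions (MLR).}
Here the answer is $\langle x,v\rangle$ plus Gaussian noise, and nonzero entries have magnitude at least $\delta$. Our upper bound also holds in this model, at the signal to noise ratio $O(\ell^2\max_v\|v\|_2^2/\delta^2)$ used in \cite{GMP21}. Our query lower bound is for MLC only.

\subsection{Other Related Work}

The order $\lceil(2\ell-1)/(r-1)\rceil$ comes from Kruskal's uniqueness inequality \cite{SB}, which is sharp for general factors \cite{Der}. For binary factors, two different decompositions form a \emph{trade}, or null design. At order $t$ this needs $\ell\ge2^t$ \cite{FP}, with equality for the even and the odd subsets of a $(t+1)$-set. For $t\ge3$ that example contains four linearly dependent sets, so it says nothing about Kruskal rank above $3$. Mazumdar and Pal \cite{MP} use the same counts for mixtures with random samples, and our bounds on the order apply to that approach too.

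The restriction to non-adaptive algorithms is necessary. The number of supports contained in a set is an $\ell$-sparse polynomial of degree at most $k$ in the indicator of that set. It can be evaluated by Lemma~\ref{lem:count} below, and it can be learned from $O(\ell k\log n)$ adaptive evaluations \cite{EKPR}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:results} describes the techniques and states the results. Section~\ref{sec:proofs} proves the theorems, using one lemma whose proof is given in Section~\ref{sec:lemma}.

\section{Our Techniques and Results}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations:}
We write $\log$ for the base $2$ logarithm, $[n]=\{1,\dots,n\}$, and $\one_A$ for the indicator vector of a set $A$. Put $\binom{a}{\le b}=\sum_{i\le b}\binom ai$. We use the standard bounds
\begin{equation}\label{eq:binom}
\binom{a}{\le b}\le\Big(\frac{ea}{b}\Big)^b\quad(0<b\le a),\qquad\qquad \binom{a}{\le a/4}\le 2^ae^{-a/8}.
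\end{equation}

\paragraph{Families of sets:}
A \emph{family} is a multiset of $\ell$ subsets of a finite ground set, such as the supports of $\mathcal V$. For a family $\A$ and sets $D\subseteq C$, let $\occ_\A(C,D)$ be the number of members $A$ with $A\cap C=D$. Let $\miss_\A(S)=\occ_\A(S,\emptyset)$.

\begin{defn}
A family has \emph{Kruskal rank at least $r$} if any $r$ or fewer distinct members have linearly independent indicator vectors over $\R$.
\end{defn}

\begin{defn}
Families $\A,\B$ \emph{agree to order $t$} if $\occ_\A(C,D)=\occ_\B(C,D)$ whenever $D\subseteq C$ and $|C|\le t$. Let $w(\ell,r)$ be the least $t$ such that any two families of Kruskal rank at least $r$ that agree to order $t$ are equal.
\end{defn}

By inclusion--exclusion it is enough to check agreement for $D=C$. Agreement to order $t$ is therefore the identity $\sum_{A\in\A}\one_A^{\otimes t}=\sum_{B\in\B}\one_B^{\otimes t}$. We need two known results.

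\begin{lemma}[Sauer--Shelah \cite{Sau,She}]\label{lem:sauer}
If $Z\subseteq\{0,1\}^a$ and $|Z|>\binom{a}{\le s-1}$, then the projection of $Z$ to some $s$ coordinates is all of $\{0,1\}^s$.
\end{lemma}

\begin{lemma}[{\cite[Lemmas 7 and 8]{GMP21}}]\label{lem:count}
Let $\A$ be the family of supports. For any $S\subseteq[n]$, the value $\miss_\A(S)$ can be computed with probability at least $1-\xi$ from $O(\ell^2\log(2/\xi)/(1-2\eta)^2)$ non-adaptive MLC queries, or from $O(\ell^2\log(2/\xi))$ non-adaptive MLR queries.
\end{lemma}

For MLC, one takes $x$ with independent Gaussian entries on $S$ and zeros elsewhere. Almost surely, the mean answers to $x$ and $-x$ add up to $2(1-2\eta)\miss_\A(S)/\ell$.

\subsection{Our Techniques}

\paragraph{Families that agree to high order:}
Take $2\ell$ binary vectors, any $r$ of them independent. If their counts of order $t$ have fewer than $\ell/\log(\ell+1)$ degrees of freedom, then two $\ell$-subsets agree to order $t$. This is the classical pigeonhole argument for the Prouhet--Tarry--Escott problem. Generic vectors have at least $\binom rt$ degrees of freedom, which for large $r$ limits $t$ to about $L=\log\ell/\log r$. That is not enough, since $k^L$ is polynomial in $\ell$ whenever $r$ is a fixed power of $k$.

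We gain a factor of up to $\log L$ by taking the coordinates to be low-degree monomials in only $O(\log\ell)$ hidden bits. Many products of coordinates then coincide. The main work is to show that the Kruskal rank of these highly structured vectors is still close to their length (Lemma~\ref{lem:main}).

\paragraph{From order to queries:}
We add a common block of dominant entries to all the vectors. A query is then informative only if it avoids this block and touches more than $t$ of the other coordinates. A common factor plays the same role in the lower bounds for non-adaptive interpolation of sparse polynomials \cite{CDGK,RB}.

\paragraph{The upper bound:}
We start from the halving argument of \cite[Theorem 2]{GMP21}. Kruskal rank $r$ lets us stop when $r$ supports remain, and it offers at least $r-1$ coordinates for each halving step. A second moment computation, in the style of \cite{MNSZ}, converts this choice into a saving of a factor of order $r$ per step.

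\subsection{Our Results}

For $2\le r\le\ell^{1/10}$, put
\[
L=\frac{\log\ell}{\log r},\qquad \tau=\min\{\log\ell,\ L\log L\},\qquad M=800\,r^{1+4/\log L}\log^2\ell .
\]
We have not optimized the constants. Our first result is the construction.

\begin{theorem}\label{thm:trade}
Let $\ell\ge2^{40}$ and $2\le r\le\ell^{1/10}$. There are two different families on a ground set of size at most $M$, each with $\ell$ distinct members and Kruskal rank at least $r$, that agree to an order $t>\tau/80-1$. In particular, $w(\ell,r)>\tau/80$.
\end{theorem}

It yields a lower bound for arbitrary real queries and arbitrary decoders.

\begin{theorem}\label{thm:lower}
Let $\ell,r$ be as in Theorem~\ref{thm:trade}, and let $n\ge k\ge M$. Suppose a non-adaptive MLC algorithm recovers the supports with probability at least $2/3$ whenever they have Kruskal rank at least $r$. Then it uses at least
\[
\tfrac14\,(k/M)^{\tau/80}
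\]
queries. This holds even if $\eta=0$, the supports are distinct, and all entries are nonnegative.
\end{theorem}

In the other direction, the order can be made logarithmic in $\ell/r$, and the base $\ell k$ can be replaced by $k/r$.

\begin{theorem}\label{thm:order}
For $2\le r\le\ell$, we have $w(\ell,r)\le\lceil\log(\ell/r)\rceil+4$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $2\le r\le\min\{k,\ell\}$. If the supports have Kruskal rank at least $r$, then Algorithm~\ref{alg} recovers them with probability at least $1-1/n$ using
\[
\poly(\ell,k,\log n)\cdot(k/r)^{\log(\ell/r)}
\]
non-adaptive MLR queries, or $(1-2\eta)^{-2}$ times as many non-adaptive MLC queries.
\end{theorem}

The following corollaries concern non-adaptive MLC algorithms, with $\eta$ fixed, $r\ge2$ and $\ell\to\infty$.

\begin{coro}[Threshold]\label{cor:threshold}
If $r=\Omega(\min\{k,\ell\})$, then $\poly(\ell,k,\log n)$ queries suffice. If instead $r=\ell^{o(1)}$, $r\le k^{1-\epsilon}$ and $\log\ell\le k^{\epsilon/4}$ for a fixed $\epsilon>0$, then $(\ell k)^{\omega(1)}$ queries are necessary, even for $n=k$.
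\end{coro}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:upper} with $\min\{r,k\}$ in place of $r$, and note that $(k/r)^{\log(\ell/r)}=(\ell/r)^{\log(k/r)}$.

In the second case $L$, $k$ and $\tau$ all tend to infinity, and $M\le k^{1-\epsilon/2+o(1)}$. Theorem~\ref{thm:lower} gives $k^{\Omega(\tau)}=k^{\omega(1)}$ queries. This is also $\ell^{\omega(1)}$, because $\tau\log k\ge\log\ell\cdot\min\{\log k,\log L\}$.
\end{proof}

\begin{coro}[Tight bounds]\label{cor:tight}
Fix $c\ge1$ and let $r\le(\log\ell)^c$. Then $w(\ell,r)=\Theta(\log\ell)$. If also $k\ge r\log^3\ell$, the query complexity is $(k/r)^{\Theta(\log\ell)}$, up to factors polylogarithmic in $n$. In particular, for fixed $0<\epsilon<1$, it is $k^{\Theta(\log\ell)}$ when $r=\lfloor k^{1-\epsilon}\rfloor$ and $\log\ell=\lfloor k^{\epsilon/4}\rfloor$.
\end{coro}
\begin{proof}
For large $\ell$ we have $\log L\ge\frac12\log\log\ell\ge(\log r)/(2c)$. Hence $\tau\ge(\log\ell)/(2c)$ and $M=O(r\log^2\ell)$. If $k\ge r\log^3\ell$, this gives $k/M\ge(k/r)^{1/4}$ for large $\ell$. Now apply Theorems~\ref{thm:trade}--\ref{thm:upper}. The factor $\poly(\ell,k)$ is at most $(k/r)^{O(\log\ell)}$.
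\end{proof}

\paragraph{Discussion on Matrix Properties:}
Call a condition $r\ge k^\alpha$ sufficient if it gives polynomial query complexity for every number of components. By Corollary~\ref{cor:threshold}, the condition is sufficient exactly when $\alpha\ge1$. When the number of components is at most $k$, the same corollary shows that no condition with $r=\ell^{o(1)}$ gives polynomial complexity. By Corollary~\ref{cor:tight}, polylogarithmic Kruskal rank improves the unconditional exponent $\log\ell$ of \cite{GMP21} by at most a constant factor.

Our bounds on $w(\ell,r)$ do not match for all larger $r$. In particular, we leave open whether $w(\ell,\ell^\alpha)$ is bounded for fixed $0<\alpha<1$.

\begin{remark}[Computational Complexity]
Algorithm~\ref{alg} decodes by exhaustive search, as does the Kruskal rank algorithm of \cite{GMP21}. It searches only over families of Kruskal rank at least $r$, which is why $w(\ell,r)$ is defined within that class.
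\end{remark}

\section{Detailed Proofs and Algorithms}\label{sec:proofs}

Both lower bounds rest on the following lemma, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:main}
Let $m\ge40$ and $1\le d\le m$ be integers, and let $M_0=8m\binom{32m}{\le d}$. There are a map $\phi:\{0,1\}^{40m}\to\{0,1\}^{M_0}$, whose coordinates are monomials of degree at most $d+1$, and points $z_1,\dots,z_{2^m}\in\{0,1\}^{40m}$, such that any $\binom{8m}{\le d}$ or fewer of the vectors $\phi(z_i)$ are linearly independent.
\end{lemma}

\subsection{Families that agree to high order}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
\emph{Parameters.} Let $m=\lceil\log(2\ell)\rceil$, so that $2^{m-2}<\ell\le2^{m-1}$ and $40\le m\le1.05\log\ell$. Let $d$ be the least positive integer with $(8m/d)^d\ge r$. The integer $\lfloor m/40\rfloor\ge m/80$ has this property, since $320^{m/80}\ge2^{m/10}\ge r$. Thus $d\le m/40$. We claim that
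\begin{equation}\label{eq:d}
d-1\le\frac{\log r}{\log L}\qquad\text{and}\qquad (8m/d)^d\le8mr .
\end{equation}
Both are clear if $d=1$. Otherwise put $a=m/(d-1)$. Minimality of $d$ gives $(8a)^{d-1}<r$, which implies the second inequality. It also implies $d-1<\log r$, so $a>L$. Hence $L^{d-1}<r$, which gives the first inequality.

Set $t=\lfloor m/(40d)\rfloor$. By \eqref{eq:binom} and \eqref{eq:d},
\[
t+1>\frac{\log\ell}{40(1+\log r/\log L)}\ge\frac{\tau}{80},
\qquad
M_0\le8m\cdot11^d\Big(\frac{8m}{d}\Big)^d\le704\,m^2\,r^{1+4/\log L}\le M .
\]

\emph{Pigeonhole.} Take the points $z_1,\dots,z_{2\ell}$ of Lemma~\ref{lem:main}, and let $A_i\subseteq[M_0]$ be the support of $\phi(z_i)$. Since $\binom{8m}{\le d}\ge(8m/d)^d\ge r$, any $r$ of these sets have independent indicators. In particular, the sets are distinct.

For each $J\subseteq[2\ell]$ of size $\ell$, record the sums $\sum_{i\in J}f(z_i)$, where $f$ ranges over the multilinear monomials of degree at most $m/20$ in the $40m$ variables. By \eqref{eq:binom} there are at most $(800e)^{m/20}\le2^{0.56m}$ such monomials. Each sum takes at most $\ell+1\le2^m$ values. As $m\,2^{0.56m}<2^{m-2}<\ell$, there are fewer than $2^\ell\le\binom{2\ell}{\ell}$ records. So two different sets $J,J'$ have the same record.

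Let $\A=\{A_i:i\in J\}$ and $\B=\{A_i:i\in J'\}$. For $C\subseteq[M_0]$, the number of members of $\A$ containing $C$ is $\sum_{i\in J}\prod_{j\in C}\phi_j(z_i)$. If $|C|\le t$, the product equals, on binary inputs, a multilinear monomial of degree at most $(d+1)t\le m/20$. This number is therefore the same for $\B$, and the families agree to order $t$.
\end{proof}

\subsection{Lower bound on the number of queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\A,\B,t$ from Theorem~\ref{thm:trade}, with ground set $[M_0]$, and fix an algorithm that makes $Q$ queries. Independently of its randomness, choose a uniform injection $\pi:[M_0]\to[k]$. Put $W=\pi([M_0])$ and $K=[k]\setminus W$. Let $u\in\R^n$ have independent entries uniform in $[1,2]$ on $K$, and zeros elsewhere.

A fair coin selects $\A$ or $\B$. For each member $A$ of the selected family, the mixture contains
\[
v^A=u+\gamma\one_{\pi(A)},
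\]
where $\gamma>0$ is fixed below. The supports $K\cup\pi(A)$ are distinct and have size at most $k$. They have Kruskal rank at least $r$, because their restrictions to $W$ do. The two outcomes of the coin give different families of supports.

For a query $x$, let $S=\mathsf{supp}(x)\cap[k]$. There are three cases.
\begin{enumerate}
\item \emph{$S$ meets $K$.} Then $\langle x,u\rangle\ne0$ almost surely. We can therefore fix $\gamma$, depending only on the algorithm and the parameters, so that with probability at least $11/12$ every query of this kind satisfies $|\langle x,u\rangle|>\gamma\|x\|_1$. For such a query, $\mathsf{sign}\langle x,v^A\rangle$ does not depend on $A$.
\item \emph{$S\subseteq W$ and $|S|\le t$.} Then $\langle x,v^A\rangle$ depends only on $A\cap\pi^{-1}(S)$. The families agree to order $t$, so the answer has the same distribution for both.
\item \emph{$S\subseteq W$ and $|S|>t$.} Since $W$ is a uniform $M_0$-subset of $[k]$, independent of $x$, this case has probability at most $(M_0/k)^{t+1}$.
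\end{enumerate}
Condition on $\pi$, $u$ and the randomness of the algorithm. Outside an event of probability at most $p=\frac1{12}+Q(M_0/k)^{t+1}$, the whole sequence of answers has the same distribution for both outcomes of the coin. The algorithm thus succeeds with probability at most $(1+p)/2$. Success probability $2/3$ forces $p\ge1/3$, and so $Q\ge\frac14(k/M_0)^{t+1}\ge\frac14(k/M)^{\tau/80}$.
\end{proof}

\begin{remark}
Small entries are not essential if supports may repeat. For each $A$, use the pair $\pm v^A$, where $v^A$ has independent entries uniform in $[1,2]$ on $K\cup\pi(A)$. Almost surely, a query that meets this support receives opposite signs from the pair. Cases 1 and 2 again reveal nothing, so the same bound holds for these $2\ell$ vectors.
\end{remark}

\subsection{Recovery of supports with Kruskal rank $r$}

Throughout this subsection, $\A\ne\B$ are families on $[n]$ of Kruskal rank at least $r$. Let $\nu(A)$ be the multiplicity of $A$ in $\A$ minus its multiplicity in $\B$, and let $\Y_0=\{A:\nu(A)\ne0\}$. The \emph{sides} of a set $\Y\subseteq\Y_0$ are its subsets on which $\nu>0$ and $\nu<0$. Any $r$ or fewer sets on one side have independent indicators.

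Write $\Delta(S)=\miss_\A(S)-\miss_\B(S)$. For $D\subseteq C$ and $S$ disjoint from $C$, inclusion--exclusion gives
\begin{equation}\label{eq:ie}
\sum_{I\subseteq D}(-1)^{|I|}\,\Delta\big(S\cup(C\setminus D)\cup I\big)=\sum_{A:\ A\cap S=\emptyset,\ A\cap C=D}\nu(A).
\end{equation}

The next lemma is the uniqueness statement behind Jennrich's algorithm.

\begin{lemma}\label{lem:three}
Let $\Y\subseteq\Y_0$ be nonempty, with at most $r$ sets on each side. Then there is a set $E$ of size at most $3$, contained in some member of $\Y$, such that $\sum_{A\in\Y:\,A\supseteq E}\nu(A)\ne0$.
\end{lemma}
\begin{proof}
It is enough to show that $\sum_{A\in\Y}\nu(A)\one_A^{\otimes3}\ne0$. Suppose this tensor is zero. Fix $A\in\Y$, and choose $u$ with $\langle u,\one_A\rangle=1$ that is orthogonal to the indicators of the other sets on the side of $A$. Contracting with $u$ gives
\[
\nu(A)\one_A\one_A^\top=-\sum_B\nu(B)\langle u,\one_B\rangle\one_B\one_B^\top,
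\]
where $B$ ranges over the opposite side. By independence, the rank of the right side is its number of nonzero terms. The left side has rank one, so $\one_A$ is parallel to some $\one_B$. Then $A=B$, a contradiction.
\end{proof}

\paragraph{Random halving.}
Start with $\Y=\Y_0$ and $T=\emptyset$. While some side of $\Y$ has more than $r$ sets, repeat the following step. Choose $j$ uniformly among the coordinates that belong to some but not all members of $\Y$, and add $j$ to $T$. Split $\Y$ according to membership of $j$, and keep a smallest part.

Vectors that coincide outside $q$ coordinates span at most $q+1$ dimensions. So each step has at least $r-1\ge r/2$ choices of $j$. Step $i$ takes place only if $r<2\ell/2^{i-1}$, and hence
\[
|T|\le h:=\lceil\log(\ell/r)\rceil+1 .
\]
The final $\Y$ is nonempty and has at most $r$ sets on each side. It equals $\{A\in\Y_0:A\cap T=T_1\}$ for some $T_1\subseteq T$.

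\begin{proof}[Proof of Theorem~\ref{thm:order}]
Take any outcome of the halving and apply Lemma~\ref{lem:three} to the final $\Y$. Since $E$ lies in a member of $\Y$, we have $E\cap T\subseteq T_1$. Thus $\occ_\A(T\cup E,T_1\cup E)\ne\occ_\B(T\cup E,T_1\cup E)$, and $|T\cup E|\le h+3$.
\end{proof}

Now suppose that $r\le k$ and that all members of $\A$ and $\B$ have size at most $k$. Put
\[
\rho=\min\{1/2,\ h/k\},\qquad \beta=(2\ell k^2)^{-3}\,(128k/r)^{-h}.
\]
Let $\mu$ be the distribution of a random subset of $[n]$ that contains each coordinate independently with probability $\rho$.

\begin{lemma}\label{lem:separate}
The set $G=\{S:\Delta(S)\ne0\}$ satisfies $\mu(G)\ge\beta$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the sets in $\Y_0$, so $|U|\le2\ell k$. Let $G'$ consist of the sets obtained from a member of $G$ by changing at most three coordinates of $U$. Changing one coordinate multiplies the probability of a set by at most $1/\rho\le k$. Therefore
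\begin{equation}\label{eq:flip}
\mu(G')\le(2\ell k)^3k^3\mu(G).
\end{equation}

Fix an outcome $(T,\Y)$ of the halving and a member $A^*\in\Y$. Let $S$ be any set disjoint from $T\cup A^*$. Apply Lemma~\ref{lem:three} to the nonempty set $\{A\in\Y:A\cap S=\emptyset\}$. The resulting $E$ is disjoint from $S$, and $E\cap T\subseteq T_1$. The right side of \eqref{eq:ie} is then nonzero for $C=T\cup E$ and $D=T_1\cup E$. So $S\cup F\in G$ for some $F\subseteq T\cup E$, and consequently $S\cup(F\cap T)\in G'$.

Let $\mu_T$ be the product distribution with inclusion probability $1/2$ on $T$ and $\rho$ elsewhere. Sample first the coordinates outside $T$, and then those in $T$. The previous paragraph and the bound $1-\rho\ge4^{-\rho}$ give
\[
\mu_T(G')\ge(1-\rho)^k\,2^{-|T|}\ge8^{-h}.
\]
Hence the average $\bar\mu=\E_T\,\mu_T$ over the halving satisfies $\bar\mu(G')\ge8^{-h}$.

Let $T'$ be an independent copy of $T$, and let $\lambda=1/(4\rho(1-\rho))\ge1$. Factoring over coordinates gives
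\[
\sum_S\frac{\bar\mu(S)^2}{\mu(S)}=\E\,\lambda^{|T\cap T'|}.
\]
Given $T'$ and the earlier steps, each step of the halving chooses an element of $T'$ with probability at most $2h/r$. Also, either $\lambda=1$, or $\rho=h/k$ and $\lambda\le k/(2h)$. In both cases,
\[
\E\,\lambda^{|T\cap T'|}\le\Big(1+(\lambda-1)\frac{2h}{r}\Big)^h\le(2k/r)^h .
\]
By Cauchy--Schwarz, $64^{-h}\le\bar\mu(G')^2\le\mu(G')\,(2k/r)^h$. Together with \eqref{eq:flip}, this proves the lemma.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Recover Supports of Kruskal Rank at Least $r$}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $q=\lceil 4\ell k\ln(n+1)/\beta\rceil$ independent sets $S_1,\dots,S_q$ from $\mu$.
\STATE Estimate each $\miss(S_i)$ by Lemma~\ref{lem:count}, with $\xi=1/(2nq)$.
\STATE Return a family of Kruskal rank at least $r$, with members of size at most $k$, that matches all $q$ estimates.
\end{algorithmic}
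\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-1/(2n)$, all estimates are correct. There are at most $(n+1)^{\ell k}$ candidate families. By Lemma~\ref{lem:separate}, a fixed wrong candidate matches all the true values with probability at most $e^{-\beta q}\le(n+1)^{-4\ell k}$. So, except with probability at most $1/(2n)$, no wrong candidate matches.

The number of MLR queries is $O(q\ell^2\log(nq))$, and MLC needs a further factor $(1-2\eta)^{-2}$. The stated bound follows from $128^h\le\poly(\ell)$ and $(k/r)^h\le k^2(k/r)^{\log(\ell/r)}$.
\end{proof}

\section{Constructing Independent Vectors of Low Degree}\label{sec:lemma}

We prove Lemma~\ref{lem:main} in two steps. The first produces vectors among which every small subset has few linear dependencies. The second removes all remaining dependencies while raising the degree by only one. This small increase is what keeps the Kruskal rank close to the length of the vectors.

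Put $s=8m$, $N=2^m$ and $r_0=\binom{s}{\le d}$. For $y\in\{0,1\}^{4s}$, let $g(y)$ be the vector of all multilinear monomials in $y$ of degree at most $d$. The following is a weak form of a known rank bound for inclusion matrices \cite{KS}.

\begin{lemma}\label{lem:span}
Let $H$ be a linear subspace of dimension less than $r_0$. For uniform $y\in\{0,1\}^{4s}$, we have $\Pr[g(y)\in H]\le e^{-4m}$.
\end{lemma}
\begin{proof}
Let $Z=\{y:g(y)\in H\}$. Suppose that $Z$ projects onto all of $\{0,1\}^s$ on some $s$ coordinates. The $r_0$ multilinear monomials of degree at most $d$ in those coordinates are then linearly independent functions on $Z$. So the matrix with rows $g(y)$, $y\in Z$, has rank at least $r_0$, a contradiction. By Lemma~\ref{lem:sauer} and \eqref{eq:binom}, $|Z|\le\binom{4s}{\le s}\le2^{4s}e^{-s/2}$.
\end{proof}

\begin{lemma}\label{lem:nullity}
There are $y_1,\dots,y_N\in\{0,1\}^{4s}$ such that, for every $I\subseteq[N]$ with $1\le|I|\le r_0$, the space
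\[
\mathcal N_I=\Big\{c\in\R^I:\sum_{i\in I}c_i\,g(y_i)=0\Big\}
\]
has dimension at most $|I|/4$.
\end{lemma}
\begin{proof}
Choose the $y_i$ independently and uniformly. Fix $I$ of size $R\le r_0$, and reveal its vectors in order. The dimension of $\mathcal N_I$ is the number of vectors that lie in the span of their predecessors. That span always has dimension less than $r_0$. By Lemma~\ref{lem:span}, each vector lies in it with conditional probability at most $e^{-4m}$. Summing over the possible sets of such vectors,
\[
\Pr[\dim\mathcal N_I>R/4]\le2^Re^{-mR}.
\]
There are at most $2^{mR}$ sets $I$ of size $R$. The total failure probability is at most $\sum_{R\ge1}\big(2(2/e)^m\big)^R<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix the $y_i$ of Lemma~\ref{lem:nullity}. For $y\in\{0,1\}^{4s}$ and $b\in\{0,1\}^s$, define
\[
\phi(y,b)=b\otimes g(y).
\]
This map has $5s=40m$ variables and $M_0$ coordinates, each a monomial of degree at most $d+1$. Choose $b_1,\dots,b_N\in\{0,1\}^s$ independently and uniformly, and put $z_i=(y_i,b_i)$.

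Fix $I$ of size $R$, where $1\le R\le r_0$. We first count the supports of vectors in $\mathcal N_I$. Regard the $R$ coordinates as linear functionals on $\mathcal N_I$. Given $c\in\mathcal N_I$, choose a maximal independent subset of the coordinates that vanish at $c$. This subset has size at most $R/4$. It determines the support of $c$, because a coordinate vanishes at $c$ exactly when it lies in the span of the subset. So the collection $\mathcal S_I$ of all supports, including the empty one, satisfies
\[
|\mathcal S_I|\le\binom{R}{\le R/4}\le2^Re^{-R/8}.
\]

Suppose that $\sum_{i\in I}c_i\phi(z_i)=0$ with every $c_i\ne0$. Then, for each $j\in[s]$, the vector $(c_ib_{i,j})_{i\in I}$ lies in $\mathcal N_I$. Hence
\[
\{i\in I:b_{i,j}=1\}\in\mathcal S_I\qquad\text{for all }j\in[s].
\]
This event does not involve $c$. The $s$ sets are independent uniform subsets of $I$, so it has probability at most $e^{-sR/8}=e^{-mR}$.

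Summing over $I$ gives at most $\sum_{R\ge1}(2/e)^{mR}<1$. So for some choice of the $b_i$, no set $I$ of size at most $r_0$ carries a dependency with all coefficients nonzero. Any nontrivial dependency has this form on its own support, which proves the lemma.
\end{proof}

\end{document}
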